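\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\def\CC{\mathcal{C}}
\def\NN{\mathcal{N}}
\def\sto{\le_{\text{st}}}
\def\Gb{\overline{G}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\bf On the existence of a stochastically best system\\ for age of information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single server receives a Poisson stream of messages whose sizes are i.i.d.\ and become known only on completion. We ask whether the buffer and the service policy can be chosen so that the stationary age of information is smallest in the stochastic order. This is known to be possible for exponential sizes. We prove the converse: among causal systems with unrestricted buffer and preemption, at any arrival rate, a best system exists only if the sizes are exponential. No regularity of the size distribution is assumed. The same holds for any fixed number $n\ge2$ of buffer cells, provided that the support of the sizes is an interval containing $0$ or that the smallest size has positive probability. Without preemption, if two or more cells are allowed and the mean size is finite, there is never a best system. We also measure how far one system can be from best. For sizes in $[1,K]$, the factor that must be conceded in order to compete with all systems at all quantiles is, in the worst case, of order $\log K/\log\log K$. For quantiles above the median a universal constant is enough.
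\end{abstract}

\section{Introduction}

A monitor that follows a remote source cares about how recent its information is. If message $j$ arrives at a processing facility at time $T_j$ and is delivered at time $D_j$ (with $D_j=\infty$ if it is lost), then the \emph{age of information} (AoI) at time $t$ is
\[
\alpha(t):=t-\sup\{T_j:\ D_j\le t\}.
\]
We write $\alpha_\pi$ for the stationary AoI of a system $\pi$. Some applications need its mean to be small and others need $\P(\alpha_\pi>x)$ to be small for a given threshold $x$. A designer would like not to have to choose. We call $\pi$ \emph{best} in a class of systems if $\alpha_\pi\sto\alpha_{\pi'}$ for every $\pi'$ in the class, that is,
\[
\P(\alpha_\pi>x)\le\P(\alpha_{\pi'}>x)\quad\text{for all } x .
\]
A best system minimizes the expectation of every increasing function of the AoI.

The search for such a system is the motivation of Kesidis, Konstantopoulos and Zazanis \cite{KKZ}. Their candidates are the one-cell systems $\BB_1$, which rejects arrivals while busy, and $\PP_1$, in which each arrival replaces the message in service, together with the non-preemptive blocking and push-out systems $\BB_n$ and $\PP_n$ with $n\ge2$ cells. They compute the AoI distributions for $n=2$ (see also \cite{IMTT}) and find that the ranking depends on the load and on the message sizes. They conjecture that systems with more than two cells are stochastically worse. They also suggest $\BB_1$ or $\PP_2$ for nearly deterministic sizes, and expect $\PP_1$ to be stochastically best for very random ones. In \cite{dynamic} they give an example where a dynamic policy has smaller mean AoI than all three, and ask which policy is optimal for a given input.

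The problem has been solved in one case. Bedewy, Sun and Shroff \cite[Theorem 6]{BSS} proved that always serving the freshest message is stochastically optimal when sizes are exponential. For other sizes, work has concentrated on one criterion at a time. Preemption thresholds are tuned in \cite{AYP,AMUCY}. Li, \.Ince and Uysal \cite{LIU} derive optimality equations for bufferless systems under a given age cost, including quantile criteria. These results do not say whether some policy, possibly a complicated one with a large buffer, is optimal for all criteria together.

We show that there is no such policy outside the exponential case. Throughout, there is one server, arrivals are Poisson with rate $\lambda>0$, and sizes are i.i.d.\ copies of a random variable $\sigma\in(0,\infty)$ with distribution $G$, independent of the arrivals. A policy may depend on $\lambda$ and $G$, but it learns the size of a message only by completing it. Let $\CC_n$, $1\le n\le\infty$, be the class of stationary causal systems that hold at most $n$ messages, counting any in service. These systems may idle, randomize, share the server, interrupt, resume and discard. Our main result is Theorem \ref{thm:main}. For an unrestricted buffer it reads
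\[
\CC_\infty\text{ contains a best system}\iff G\text{ is exponential}.
\]
The same equivalence holds in $\CC_n$ for each finite $n\ge2$ if the support of $G$ is an interval containing $0$, or if the smallest size has positive probability. This covers the gamma, Weibull, lognormal and phase-type laws, deterministic sizes, and all integer-valued sizes. For example, with a nondegenerate mixture of exponentials $\PP_1$ is best in $\CC_1$, in line with the rule of thumb of \cite{KKZ}. As soon as a second cell is allowed, neither $\PP_1$ nor any other system is best.

The proof does not compute an optimal policy for any threshold. Optimality at small thresholds forces the server to attend to the newest message. Optimality at large thresholds forces it, after a long silence, to deliver some message as soon as possible. When the hazard rate is not constant, we construct an arrival pattern on which these two demands conflict. An atom at the smallest size requires a separate argument.

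Two further results complete the answer. Theorem \ref{thm:np} concerns non-preemptive systems, the setting of \cite{KKZ}. If $\E\sigma<\infty$ and at least two cells are allowed, none of them is best, even for exponential sizes. Theorem \ref{thm:gap} concerns the weaker requirement that $\alpha_\pi\sto C\alpha_{\pi'}$ for all $\pi'\in\CC_\infty$. No universal $C$ exists. For sizes in $[1,K]$, the least $C$ is of order $\log K/\log\log K$ in the worst case.

Section \ref{sec:frame} defines the systems and gives our method of comparing them. Systems with preemption are treated in Section \ref{sec:pre} and systems without it in Section \ref{sec:np}. Section \ref{sec:approx} deals with approximate optimality, and Section \ref{sec:final} lists what remains open.

\section{Basic framework}\label{sec:frame}

Let $\Gb=1-G$ and $\Lambda=-\log\Gb$. Let $a$ and $b\le\infty$ be the endpoints of the support of $G$. We write $\tau$ for an exponential random variable of rate $\lambda$, independent of $\sigma$.

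The server has unit capacity, which it may divide among the messages it holds or leave unused. Let $u_j(t)$ be the service received by message $j$ up to time $t$. The message is delivered when $u_j$ reaches its size $\sigma_j$. An interrupted message keeps its service while it stays in the buffer. A rejected or discarded message is lost.

A \emph{strategy} handles the messages that arrive from some initial time onwards. At the start, and after each arrival or delivery, it selects a plan of service rates and discards, which it follows until the next such event. The plan is a measurable function of the events seen so far and of a random seed that is independent of the input. Thus, given the seed and the observations up to a stopping time $S$, the input after $S$ has its original law, and the sizes of the undelivered messages are independent, with the laws of $\sigma$ given $\sigma>u_j(S)$. If we also condition on all arrival epochs, the probability of no delivery in $(S,S+t]$ is
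\begin{equation}\label{eq:surv}
\prod_j \frac{\Gb(u_j(S+t))}{\Gb(u_j(S))},
\end{equation}
where the product is over the messages not delivered by $S$ and the $u_j$ are those planned in the absence of deliveries.

A \emph{system} is a schedule on the whole time axis that is jointly stationary with the input and is causal in the following sense. From any fixed time, and under the Palm probability from any arrival epoch, the messages arriving from then on are handled by a strategy. The seed of this strategy may contain everything about earlier messages. See \cite{BB} for Palm probabilities.

We shall often build a strategy that runs a simulation of a given system. It is harmless to tell such a strategy the size of a message that it has dropped for good. It could draw a substitute from the conditional law itself, and the joint law of its deliveries and of the simulation would be the same.

Fix a threshold $x>0$. Say that message $j$ \emph{covers} the times $t$ with $D_j\le t\le T_j+x$. Then $\alpha(t)\le x$ exactly when $t$ is covered. (An equivalent forward view of the AoI is used in \cite{Cao}.) An \emph{$x$-episode} starts at an arrival that is preceded by an interarrival time longer than $x$, and ends at the next such arrival. Its length $\ell$ exceeds $x$ and has mean $e^{\lambda x}/\lambda$. A message covers only times in its own episode. When working with an episode we use the Palm probability at its start, and number its messages $1,2,\dots$ with $T_1=0$. Let $U$ be the amount of uncovered time in it.

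\begin{lemma}\label{lem:cycle}
Let $\pi$ be best in $\CC_n$, and let $U$ and $\ell$ refer to an $x$-episode of $\pi$. Consider a strategy with $n$ cells that starts with an arrival at time $0$ and stops at a later arrival epoch $\ell'$, a stopping time with $\E\ell\le\E\ell'<\infty$. Let $U'$ be the amount of time in $[0,\ell')$ that it leaves uncovered. Then $\E U'\ge\E U$.
\end{lemma}

\begin{proof}
Palm inversion gives $\P(\alpha_\pi>x)=\E U/\E\ell$. Repeat the other strategy with independent seeds, emptying the buffer at the end of each run. The stationary version of this regenerative process is a system $\pi'\in\CC_n$ with $\P(\alpha_{\pi'}>x)\le\E U'/\E\ell'$. Hence $\E U/\E\ell\le\E U'/\E\ell'\le\E U'/\E\ell$.
\end{proof}

We refer to the second strategy as the \emph{competitor}. Except in Lemma \ref{lem:atom}, we take $\ell'=\ell$.

\section{Systems with service preemption}\label{sec:pre}

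In this section $2\le n\le\infty$, except in Remark \ref{rem:one}.

\subsection{Small thresholds}

For $0\le u<b$ let
\[
v(u):=\inf\{w:\ G(w)>G(u)\}.
\]
This is the smallest possible size of a message that is unfinished after receiving service $u$. The function $v$ is nondecreasing and right-continuous, with $v(u)\ge u$ and $v(0)=a$. If the newest message $j$ at time $t$ is undelivered, the least age at which it can be delivered is
\[
\zeta(t):=t-T_j+v(u_j(t))-u_j(t).
\]

\begin{lemma}\label{lem:fresh}
Let $\pi$ be best in $\CC_n$. Almost surely, the newest message $j$ is served at full rate throughout a right neighborhood of every time $t$ at which
\begin{enumerate}
\item[(i)] $j$ is undelivered, and every other undelivered message has age greater than $\zeta(t)$;
\item[(ii)] either $j$ was admitted on arrival, or $\zeta(t)<T_j-T_{j-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the conclusion fails at $t$. Choose a rational $x>\zeta(t)$ so close to $\zeta(t)$ that the other undelivered messages are older than $x$, that $x<\zeta(t)+T_j-T_{j-1}$, and, if $j$ was not admitted, that $x<T_j-T_{j-2}$. By right-continuity there is a rational $A$ such that, at $t':=T_j+A>t$, message $j$ is still the newest, is undelivered, and
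\begin{equation}\label{eq:zeta}
\zeta(t')<x<\zeta(t')+T_j-T_{j-1}.
\end{equation}
It is not served at full rate throughout $[t,t']$. There are countably many choices of $x$ and $A$. So if the lemma is false, we can fix $x$, $A$ and $j$ such that, on an event $E$ of positive probability, all this happens to message $j$ of an $x$-episode for some $t<t'$. The event $E$ is determined at time $t'$.

The competitor simulates $\pi$. It holds the messages of age at most $x$ that $\pi$ holds, unless it has already delivered them. It also keeps the newest message, if there is a cell for it on arrival, until the next arrival. It drops every message that reaches age $x$. Call a time \emph{free} if, in the simulation, all messages but the newest are delivered or older than $x$. At free times the competitor serves the newest message at full rate, if it holds it. At other times it gives each message it holds the rate that $\pi$ gives it. Every message of age at most $x$ has then received at least as much service as under $\pi$. So the simulation can be carried out, and every time covered by $\pi$ is covered by the competitor.

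On $E$ the competitor admits $j$, because either $\pi$ admitted it or at most one other message had age at most $x$ at time $T_j$. All times from $t$ to the next arrival are free. By time $t'$, therefore, the competitor has either delivered $j$ or served it strictly more than $\pi$ has. Put $t_0:=t'+\sigma_j-u_j(t')$, where $u_j$ refers to $\pi$. Given $E$, the first inequality in \eqref{eq:zeta} shows that, with positive probability, $t_0<T_j+x$ and there is no arrival in $(t',T_j+x]$. In that case the competitor delivers $j$ strictly before $t_0$ and $\pi$ does not. By the second inequality,
\[
t_0\ge T_j+\zeta(t')>T_{j-1}+x ,
\]
so no earlier message covers times near $t_0$. An interval ending at $t_0$ is thus covered by the competitor and not by $\pi$. Hence $\E U'<\E U$, contrary to Lemma \ref{lem:cycle}.
\end{proof}

\begin{corollary}\label{cor:forced}
Let $\pi$ be best in $\CC_n$. The following hold almost surely.
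\begin{enumerate}
\item[(a)] Let $0<s\le b$ be finite, and suppose that $T_j-T_{j-1}>v(u)-u$ for all $u<s$. Then $j$ is served at full rate from its arrival until it has received $s$, or is delivered, or the next message arrives. We say that $j$ is \emph{forced up to $s$}.
\item[(b)] After a stopping time $S$, the time until $\pi$ delivers a message that arrived after $S$ is at most $J$. Here $J$ is a function of the input after $S$, its law depends only on $\lambda$ and $G$, and $\E J<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Suppose that $j$ is the newest message and has been served without interruption for a time $u<s$. Then $\zeta=v(u)$, and all other messages have age at least $u+T_j-T_{j-1}>v(u)$. This is (i). Condition (ii) holds at $u=0$ since $v(0)<T_j-T_{j-1}$, and afterwards since $j$ has been admitted. So the uninterrupted service extends beyond $u$.

(b) Choose a finite $s\le b$ with $G(s)>0$, and a finite $L\ge\sup_{u<s}v(u)$. Divide the time after $S$ into blocks of length $L+1+s$. Call a block good if it contains exactly one arrival, between $L$ and $L+1$ time units from its start, and this message has size at most $s$. By (a) it is delivered within the block. Blocks are good independently with a fixed positive probability. Let $J$ be the time to the end of the first good block.
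\end{proof}

Note that the bound in (b) also holds for $\PP_1$.

\subsection{Large thresholds}

The next lemma says that, after a long silence, a best system nearly minimizes the expected time to its first delivery.

\begin{lemma}\label{lem:fast}
Let $\pi$ be best in $\CC_n$, and let $S_0<\infty$ and $\gamma>0$. The following holds for all sufficiently large $x$. Let $S$ be a stopping time in an $x$-episode. Let $E$ be an event of positive probability, determined at $S$, on which $S\le S_0$ and no message of the episode has been delivered by $S$. Let $Y$ be the time from $S$ until $\pi$ first delivers one of the messages $1,2,\dots$. Let $Y'$ be the same quantity for any strategy with $n$ cells that gives these messages the same service as $\pi$ up to $S$. Then
\[
\E[Y'\mid E]>\E[Y\mid E]-\gamma .
\]
\end{lemma}

\begin{proof}
Suppose not. By Corollary \ref{cor:forced}(b), $Y\le J$, so $\E[Y'\mid E]\le\E J$. Fix $M>0$ and let $x>S_0+M$.

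The competitor serves messages as $\pi$ does up to $S$, and continues to do so if $E$ does not occur. On $E$ it follows the other strategy up to $S+M$ and then empties its buffer. Meanwhile it simulates a copy of $\pi$ with the true arrival epochs. In this copy, the sizes of all messages arriving by $S+M$ are redrawn independently from their conditional laws at $S$, and later messages have their true sizes. The competitor treats these later messages exactly as the copy does. It uses at most $n$ cells, and the copy has the law of $\pi$.

We compare the uncovered times on $E$. Let $J'$ be the bound of Corollary \ref{cor:forced}(b) for the time $S+M$. It is independent of $E\cap\{Y'>M\}$. Neither schedule covers $[0,S]$. A time in $(S,x]$ is covered as soon as any message of the episode has been delivered. In this interval the copy leaves uncovered an amount distributed as $Y\wedge(x-S)$, and the competitor at most $Y'+J'\mathbf 1_{\{Y'>M\}}$. The competitor covers all of $(x,x+S+M]$ unless $J'>x-S-M$. Later times can be covered only by messages arriving after $S+M$, on which the two schedules agree. Therefore
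\[
\E[U'-U\mid E]\le-\gamma+\E(J-x+S_0)^++\frac{(\E J)^2}{M}+(S_0+M)\,\P(J>x-S_0-M).
\]
Choose $M$ with $(\E J)^2/M<\gamma/2$. The right side is then negative for all large $x$, contrary to Lemma \ref{lem:cycle}.
\end{proof}

\subsection{An atom at the smallest size}

Suppose that $\P(\sigma=a)>0$, as for deterministic sizes. Then a best system can be driven to abandon a message just before a likely completion.

\begin{lemma}\label{lem:atom}
If $p:=G(a)>0$, then $\CC_n$ contains no best system.
\end{lemma}

\begin{proof}
Here $a>0$. Suppose that $\pi$ is best. Put $x=5a/2$, fix $0<\delta<pe^{-\lambda a}a/16$, and work in an $x$-episode.

\smallskip\noindent\emph{Step 1: pausing.} We claim that there is no stopping time $S$ and event $E$ of positive probability, determined at $S$, on which the following hold.
\begin{itemize}
\item At most three messages of the episode have arrived, at most two are undelivered, and one of them, $i$, has $a-\delta<u_i(S)<a$.
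\item If there is no arrival in $(S,S+a)$, then $\pi$ leaves uncovered a part of $(S,T_i+x-\delta)$ of length at least $a/4$.
\end{itemize}
Otherwise, let the competitor imitate $\pi$, except that on $E$ it pauses the simulation during $(S,S+\delta]$. In the pause it rejects all arrivals, keeps the undelivered messages, and brings the service of $i$ up to $a$. It then resumes the imitation with its clock set back by $\delta$, idling when $\pi$ does work that has already been done. It stops when the simulated episode ends. The simulated input is the true one with the pause cut out, so it has the correct law, and $\ell'\ge\ell$.

Measure time on the simulated clock. Messages arriving after $S$ cover the same times in both schedules. Each earlier message loses at most $\delta$ of its coverage, and the pause itself adds at most $\delta$ of uncovered time. On the other hand, if $\sigma_i=a$, the competitor covers all of $(S,T_i+x-\delta)$. Hence
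\[
\E[U'-U\mid E]\le4\delta-pe^{-\lambda a}a/4<0,
\]
contrary to Lemma \ref{lem:cycle}. This proves the claim.

\smallskip\noindent\emph{Step 2: the second arrival.} Message $1$ is forced up to $a$. Consider the event $a-\delta<T_2<a$, on which $u_1(T_2)=T_2$. Message $2$ cannot be delivered by time $3a/2$. So it is determined at $T_2$ whether, in the absence of a third arrival, $u_1$ will reach $a$ by time $3a/2$. If it will not, then $(a,3a/2)$ is uncovered unless another message arrives. Step 1, with $S=T_2$ and $i=1$, excludes this. Thus, in the absence of a third arrival, $u_1$ reaches $a$ at a time $t_1\in[a,3a/2]$.

\smallskip\noindent\emph{Step 3: the third arrival.} With positive probability $T_3>t_1$ and message $1$ is delivered at $t_1$. Then $u_2(t_1)\le t_1-a$ and $\zeta(t_1)\le t_1-T_2+a<2a$. All other undelivered messages precede the episode. So Lemma \ref{lem:fresh} applies to message $2$. It continues to apply while $u_2<a$ and no message arrives, since $\zeta$ stays constant under full-rate service. Message $2$ is therefore due to reach service $a$ at
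\[
t_2:=t_1+a-u_2(t_1)\in[2a,5a/2].
\]
As $T_2+a<2a$, with positive probability $\max(t_2-\delta,T_2+a)<T_3<t_2$. Then $a-\delta<u_2(T_3)<a$, and message $3$ is forced up to $a$. If there is no arrival in $(T_3,T_3+a)$, nothing more is delivered before $3a-\delta$, so $(5a/2,3a-\delta)$ is uncovered. This interval has length at least $a/4$ and lies in $(T_3,T_2+x-\delta)$. This contradicts Step 1 with $S=T_3$ and $i=2$.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
Let $\lambda>0$ and let $G$ be any distribution on $(0,\infty)$.
\begin{enumerate}
\item[(a)] $\CC_\infty$ contains a best system if and only if $G$ is exponential.
\item[(b)] Let $2\le n<\infty$. Assume that $G(a)>0$, or that the support of $G$ is an interval containing $0$. Then $\CC_n$ contains a best system if and only if $G$ is exponential.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is due to \cite{BSS}, and in our setting it is short. We have $\alpha(x)>x$ exactly when no message arriving in $[0,x]$ is delivered by time $x$. If $G$ is exponential with rate $\mu$, then \eqref{eq:surv} gives $\P(\alpha_\pi>x)\ge\E e^{-\mu(x-\tau)^+}$ for every $\pi$, with equality for $\PP_1$.

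For necessity, suppose that $G$ is not exponential and that $\pi$ is best. By Lemma \ref{lem:atom} we may assume $G(a)=0$, so that $a<b$. Define the maximal hazard rate
\[
H:=\sup\Big\{\frac{\Lambda(d')-\Lambda(d)}{d'-d}:\ a<d<d'\le b,\ d'<\infty\Big\}\in(0,\infty].
\]
If $b<\infty$ then $\Lambda(b)=\infty$ and $H=\infty$. We shall contradict Lemma \ref{lem:fast}.

\smallskip\noindent\emph{Step 1: serving a new message is slower than the maximal rate.} We find $w\in(0,b)$ and $\beta>1/H$, depending only on $\lambda$ and $G$, with the following property. If, on $E$, the time $S$ is the arrival epoch of a message forced up to $w$, then
\begin{equation}\label{eq:slow}
\E[Y\mid E]\ge\beta .
\end{equation}
If $H=\infty$, take any $w\in(0,b)$ and $\beta=\E(\sigma\wedge\tau\wedge w)>0$.

If $H<\infty$, then $b=\infty$. Since $\Lambda$ vanishes on $[0,a]$ and is right-continuous, it is $H$-Lipschitz on $[0,\infty)$. As $G$ is not exponential, $\kappa:=Hw-\Lambda(w)>0$ for some $w$. The product \eqref{eq:surv} is always at least $e^{-Ht}$. If there is no arrival in $(S,S+w]$, it is at least $e^{\kappa-Ht}$ for $t\ge w$. Integrating over $t$ gives \eqref{eq:slow} with
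\[
\beta=\frac{1+(e^\kappa-1)e^{-(\lambda+H)w}}{H}.
\]

\smallskip\noindent\emph{Step 2: ripe messages.} Choose $\eta$ with $1/\beta<\eta<H$. There is $d_0>a$ such that, for arbitrarily small $\delta>0$, some $d\ge d_0$ satisfies
\[
d+\delta\le b,\qquad \Lambda(d+\delta)-\Lambda(d)>\eta\delta .
\]
Indeed, if $b=\infty$, start with an interval $[d_0,d']$ over which the slope of $\Lambda$ exceeds $\eta$ and halve it repeatedly. If $b<\infty$, take $d_0=\max\{w,(a+b)/2\}$ and $d=b-\delta$.

Put $q:=1-e^{-\eta\delta}$. Since $\delta/q\to1/\eta$ as $\delta\to0$, we can fix $\delta$ and $d$ so that
\[
\delta/q<\beta,\qquad G(\delta)<G(d_0).
\]
By right-continuity, choose $0<\epsilon<\delta/2$ with $\Lambda(d+\delta)-\Lambda(d+2\epsilon)\ge\eta\delta$. Call an undelivered message \emph{ripe} if its service lies in $[d,d+2\epsilon]$. A further service $\delta$ delivers a ripe message with probability at least $q$.

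If $u\le\delta$, then $v(u)\le d_0\le d$. If $\delta<u<d+\epsilon$, then $v(u)\le d+\delta$. In both cases $v(u)-u\le d$. By Corollary \ref{cor:forced}(a),
\begin{equation}\label{eq:chain}
\text{a message preceded by an interarrival time longer than $d$ is forced up to $d+\epsilon$.}
\end{equation}

\smallskip\noindent\emph{Step 3: proof of (a).} We make $\pi$ build up a stock of ripe messages. Let $I=(v(w),v(w)+1)$ if $b=\infty$, and $I=(d,d+\epsilon)$ if $b<\infty$. Let $L=\sup I$. For an integer $N$ and a threshold $x>\max(L,d+\epsilon)$, put $S=T_{N+2}$ and let $E$ be the event that
\[
T_{j+1}-T_j\in(d,d+\epsilon)\ \ (1\le j\le N),\qquad T_{N+2}-T_{N+1}\in I,
\]
and no message of the episode is delivered by $S$.

This event has positive probability. If $b=\infty$, this is because \eqref{eq:surv} never vanishes. If $b<\infty$, then by \eqref{eq:chain} each message receives less than $d+\epsilon<b$ before $S$. In both cases message $N+2$ is forced up to $w$, so \eqref{eq:slow} holds.

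By \eqref{eq:chain}, at time $T_{N+1}$ each of the messages $1,\dots,N$ has received between $d$ and $d+\epsilon$. At most $L/\epsilon$ of them receive more than $\epsilon$ during $(T_{N+1},S]$. So at least $N-L/\epsilon$ are ripe at $S$. Consider the strategy that serves as $\pi$ does up to $S$ but discards nothing. After $S$ it gives $\delta$ to each ripe message in turn, and if all of these fail it behaves as $\PP_1$. It satisfies
\[
\E[Y'\mid E]\le\delta/q+(1-q)^{N-L/\epsilon}\,\E J .
\]
Put $\gamma=(\beta-\delta/q)/2$ and fix $N$ so large that the last term is at most $\gamma$. Then $\E[Y'\mid E]\le\E[Y\mid E]-\gamma$. Neither $\gamma$ nor $S_0=N(d+\epsilon)+L$ depends on $x$. This contradicts Lemma \ref{lem:fast}.

\smallskip\noindent\emph{Step 4: proof of (b).} Now the support is an interval containing $0$, so $v(u)=u$. By Corollary \ref{cor:forced}(a), $\pi$ serves the messages of an episode as $\PP_1$ does until the first of them is delivered. Put $S=T_2$, and let $E$ be the event that $d<T_2<d+\epsilon$ and message $1$ is undelivered at $T_2$. Then $\P(E)>0$, message $1$ is ripe, and \eqref{eq:slow} holds.

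Consider the strategy that stores message $2$ for a time $\delta$, during which it serves message $1$ and rejects arrivals. It then behaves as $\PP_1$, starting with message $2$. It uses two cells, and
\[
\E[Y'\mid E]\le\delta+(1-q)\E[Y\mid E]\le\E[Y\mid E]-(q\beta-\delta).
\]
Since $q\beta-\delta>0$ does not depend on $x$, this again contradicts Lemma \ref{lem:fast}.
\end{proof}

\begin{remark}\label{rem:one}
The condition $n\ge2$ is needed. Suppose that $\Gb(s+t)\ge\Gb(s)\Gb(t)$ for all $s,t\ge0$, as holds for mixtures of exponentials. The arrivals in $[0,x]$ cut the time from the first of them to $x$ into pieces of lengths $s_1,s_2,\dots$. With one cell, different messages are served within disjoint runs of consecutive pieces. The product \eqref{eq:surv} is therefore at least $\prod_i\Gb(s_i)$, which is its value for $\PP_1$. So $\PP_1$ is best in $\CC_1$.
\end{remark}

\section{Systems without service preemption}\label{sec:np}

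Let $\NN_n\subset\CC_n$ consist of the systems in which a message, once started, is served at full rate until it is delivered. Idling is allowed. A service may now extend from one episode into the next, so we use Laplace transforms instead of Lemma \ref{lem:cycle}. Assume that $\E\sigma<\infty$, and put $\rho=\lambda\E\sigma$ and $\hat G(s)=\E e^{-s\sigma}$.

We need one family of systems, in which the stored message has a deadline, as in \cite{Kam}. Fix $\epsilon\ge0$. At each delivery, the system $\pi_\epsilon\in\NN_2$ starts the newest message if that message arrived during the service just ended and has age at most $\epsilon$. Otherwise it waits for the next arrival and starts that. Thus $\pi_0=\BB_1$.

\begin{lemma}\label{lem:deadline}
We have
\begin{equation}\label{eq:b1}
\lim_{s\to\infty}\frac{s\,\E e^{-s\alpha_{\BB_1}}}{\hat G(s)}=\frac{\lambda}{1+\rho}.
\end{equation}
If $\hat G(s)<1/(1+\rho)$, then $\E e^{-s\alpha_{\pi_\epsilon}}>\E e^{-s\alpha_{\BB_1}}$ for all small $\epsilon>0$.
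\end{lemma}

\begin{proof}
Consider a typical served message in $\pi_\epsilon$. Let $W$ be its waiting time, $\sigma$ its size, $V$ the idle time after its delivery, and $\sigma'$ the size of the next served message. Then $W$, $(\sigma,V)$ and $\sigma'$ are independent. Between the two deliveries the AoI rises from $W+\sigma$ for a time $V+\sigma'$. With $X=\sigma+V$, Palm inversion gives
\[
\E e^{-s\alpha_{\pi_\epsilon}}=\hat G(s)\;\E e^{-sW}\;\frac{1-\E e^{-sX}}{s\,\E X},
\]
a three-factor formula of the kind found in \cite{KKZ}. Given $\sigma$, the idle time is zero with probability $g:=1-e^{-\lambda(\sigma\wedge\epsilon)}$, and is otherwise exponential with rate $\lambda$. Hence
\[
\E X=\E\sigma+\frac{1-\E g}{\lambda},\qquad
\E e^{-sX}=\frac{\lambda\hat G(s)+s\,\E[ge^{-s\sigma}]}{\lambda+s}.
\]
Setting $\epsilon=0$ gives \eqref{eq:b1}. As $\epsilon\downarrow0$, we have $g/\epsilon\to\lambda$ boundedly. Also $\E e^{-sW}=1-O(\epsilon^2)$, because $W\le\epsilon$ and $\P(W>0)\le\lambda\epsilon$. So the right derivative of $\log\E e^{-s\alpha_{\pi_\epsilon}}$ at $\epsilon=0$ is
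\[
\frac{\lambda}{1+\rho}-\frac{\lambda s\hat G(s)}{s+\lambda-\lambda\hat G(s)}\ \ge\ \frac{\lambda}{1+\rho}-\lambda\hat G(s)>0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:np}
Let $\lambda>0$, $\E\sigma<\infty$ and $2\le n\le\infty$. No system in $\NN_n$ maximizes $\E e^{-s\alpha}$ over $\NN_n$ for all $s>0$. In particular, $\NN_n$ contains no best system.
\end{theorem}

\begin{proof}
Suppose that $\pi$ does. Let $r$ be the rate at which it starts services, and $r_0\le r$ the rate at which it starts messages on their arrival. The size of a typical served message has law $G$ and is independent of its waiting time $W$. Since $e^{-s\alpha(0)}\le\sum_{j:D_j\le0}e^{sT_j}$, Campbell's formula gives
\[
\frac{s\,\E e^{-s\alpha_\pi}}{\hat G(s)}\le r\,\E e^{-sW}\xrightarrow[s\to\infty]{}r_0 .
\]
Comparison with \eqref{eq:b1} shows that $r_0\ge\lambda/(1+\rho)$. On the other hand, Poisson arrivals see time averages, so
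\[
r_0\le\lambda\,\P(\text{the server is idle})=\lambda(1-r\,\E\sigma)\le\lambda-\rho r_0 .
\]
Both inequalities must therefore be equalities. So every message that finds the server idle is started at once, and no other message is served. Thus $\pi$ has the AoI distribution of $\BB_1$. By Lemma \ref{lem:deadline}, it fails to maximize $\E e^{-s\alpha}$ for large $s$.
\end{proof}

\section{Approximate optimality}\label{sec:approx}

We return to general $G$ and ask how close to best one system can be. Define
\[
\Gamma(\lambda,G):=\inf\{C:\ \text{some }\pi\in\CC_\infty\text{ satisfies }\alpha_\pi\sto C\alpha_{\pi'}\text{ for all }\pi'\in\CC_\infty\}.
\]
The systems we construct give up on a message after a cutoff time, as in \cite{AYP}. Sharing effort among geometrically spaced cutoffs is an idea of Luby, Sinclair and Zuckerman \cite{LSZ}. They pay a logarithmic factor for not knowing the distribution of a running time. Here $G$ is known, and the cost comes from serving all thresholds at once.

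\subsection{Bounds valid for all systems}

For $x\ge0$ let
\[
c(x):=\max\big\{c\in[0,\lambda]:\ e^{c\theta}\,\Gb(\theta)\le1-c/\lambda\ \text{ for some }\theta\in[0,x]\big\},\qquad\psi(x):=2x\,c(x).
\]
As $\Gb$ is lower semicontinuous, the pairs $(c,\theta)$ satisfying the inequality form a closed set. So the maximum is attained, and $c(\cdot)$ is nondecreasing and right-continuous. Let $\theta(x)$ be the smallest $\theta$ that attains it; this is also nondecreasing in $x$. Put
\[
m:=\min\{x:\ \psi(x)\ge\log2\}\in(0,\infty).
\]
A \emph{budget} is a random variable $B\in[0,\infty]$, independent of $\sigma$, such that $\lambda\,\E(\sigma\wedge B)\le1$.

\begin{lemma}\label{lem:lower}
A strategy started empty makes no delivery within time $x$ with probability at least $e^{-\psi(x)}$. For every $\pi\in\CC_\infty$ there is a budget $B$ such that, for all $x>0$,
\[
\P(\alpha_\pi\le x)\le\min\big\{1-e^{-\psi(x)},\ \lambda x\,\P(\sigma\le B\wedge x)\big\}.
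\]
\end{lemma}

\begin{proof}
Let $c=c(x)$. By maximality, $\Gb(u)\ge e^{-cu}(1-c/\lambda)$ for all $u\le x$. If $N$ messages arrive in $[0,x]$, the product \eqref{eq:surv} is therefore at least $e^{-cx}(1-c/\lambda)^N$. This has expectation $e^{-2cx}$, which proves the first assertion and the first bound.

For a typical message of $\pi$, let $B$ be the total service it would receive if it never completed, with the seed and the rest of the input unchanged. (The strategy may be extended arbitrarily to impossible histories.) Then $B$ is independent of the size $\sigma$. The message receives $\sigma\wedge B$, and it is delivered only if $\sigma\le B$. The fraction of capacity in use is $\lambda\E(\sigma\wedge B)$, so $B$ is a budget. The second bound is the expected number of arrivals in a window of length $x$ that have $\sigma\le B\wedge x$.
\end{proof}

\subsection{A one-cell system}

Given a budget $B$, define a system in $\CC_1$ as follows. Arrivals to a busy server are rejected. A message that finds the server idle, a time $s$ after the last delivery, is served until it is delivered or reaches its cutoff, when it is discarded. The cutoff is an independent copy of $B\wedge m$ if $s<m$, and is $\theta(s)$ if $s\ge m$.

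\begin{proposition}\label{prop:one}
For every $\lambda$, $G$ and budget $B$, the stationary AoI of this system satisfies
\begin{align}
\P(\alpha>36x)&\le e^{-\psi(x)}, && x\ge m,\label{eq:up}\\
\P(\alpha\le288x)&\ge\min\big\{\tfrac12,\ \lambda x\,\P(\sigma\le B\wedge x)\big\}, && x>0.\label{eq:low}
\end{align}
\end{proposition}

\begin{proof}
The system regenerates at deliveries. Let $X$ be the length of a cycle and $Z$ the size of the message that ends it. By Lemma \ref{lem:lower}, $\P(X>y)>1/2$ for $y<m$, so
\begin{equation}\label{eq:half}
\E X\ge\E(X\wedge m)\ge m/2 .
\end{equation}

Fix $x\ge m$ and $t\ge2x$, and put $c=c(x)$. For $s\ge x$ we have $\Gb(\theta(s))\le(1-c/\lambda)e^{-c\theta(s)}$. Suppose that the server is idle at time $s\ge x$ of a cycle, and let $f(s)$ be the probability that all attempts begun in $[s,t]$ fail. Then $f(s)=1$ for $s>t$, while for $s\le t$
\[
f(s)=e^{-\lambda(t-s)}+\int_s^t\lambda e^{-\lambda(y-s)}\,\Gb(\theta(y))\,f(y+\theta(y))\,dy .
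\]
Substituting the bound $f(z)\le e^{-c(t-z)}$ on the right gives at most
\[
e^{-\lambda(t-s)}+\int_s^t(\lambda-c)e^{-\lambda(y-s)}e^{-c(t-y)}\,dy=e^{-c(t-s)}.
\]
By induction on the number of attempts, which is almost surely finite, $f(s)\le e^{-c(t-s)}$. An attempt in progress at time $x$ ends by $2x$, and attempts begun by $t$ end by $2t$. Hence
\begin{equation}\label{eq:tail}
\P(X>2t)\le e^{-c(t-2x)},\qquad t\ge2x .
\end{equation}

In particular $\E X<\infty$, and $\alpha$ is distributed as $Z+X_I$, where $X_I$ is independent of $Z$ and has density $\P(X>y)/\E X$. Since $cx\ge cm\ge\frac12\log2$, \eqref{eq:half} and \eqref{eq:tail} give
\begin{equation}\label{eq:XI}
\P(X_I>24x)\le\frac{4}{cm}\,e^{-10cx}\le12\,e^{-10cx}.
\end{equation}
If $Z>m$, the last attempt began at a time $s\ge Z$, and so $X\ge2Z$. Thus $\P(Z>12x)\le\P(X>24x)\le e^{-10cx}$. As $e^{8cx}\ge16$, we obtain $\P(\alpha>36x)\le13e^{-10cx}\le e^{-2cx}$. This is \eqref{eq:up}.

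For $x>m/8$, \eqref{eq:low} follows from \eqref{eq:up} at $m$. Let $x\le m/8$, and let $N$ count the attempts begun before time $m$ of a cycle. The expected idle time before $X\wedge m$ is $\E N/\lambda$. By Wald's identity, the expected total duration of these attempts is at most $\E N\,\E(\sigma\wedge B)\le\E N/\lambda$. So \eqref{eq:half} gives $\E N\ge\lambda m/4$. At most one attempt in a cycle succeeds, whence
\[
\P(Z\le x)\ge\E N\;\P(\sigma\le B\wedge x)\ge\tfrac14\lambda m\,\P(\sigma\le B\wedge x).
\]
By \eqref{eq:XI}, $\P(X_I\le24m)\ge1/2$. The distribution function of $X_I$ is concave, so $\P(X_I\le192x)\ge4x/m$. Multiplying the two bounds gives $\P(\alpha\le193x)\ge\lambda x\,\P(\sigma\le B\wedge x)$.
\end{proof}

Lemma \ref{lem:lower} and Proposition \ref{prop:one} have two consequences for every $\lambda$ and $G$. First, if $\P(\alpha_\pi>x)\le1/2$, then $x\ge m$, and so $\P(\alpha>36x)\le\P(\alpha_\pi>x)$ whichever budget is used. Thus one system is within a factor $36$ of all systems at all quantiles above the median. Second, using the budget of a given $\pi\in\CC_\infty$ yields a one-cell system with $\alpha\sto288\,\alpha_\pi$. In this approximate sense small buffers suffice, as proposed in \cite{KKZ}. But the one-cell system depends on $\pi$, and the next theorem shows that it must.

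\subsection{The cost of serving all thresholds}

\begin{theorem}\label{thm:gap}
For every integer $k\ge2$,
\[
\frac k9\ \le\ \sup\Gamma(\lambda,G)\ \le\ 1152\,k,
\]
where the supremum is over all $\lambda>0$ and all $G$ supported in $[1,k^k]$. The upper bound is achieved with one cell. Hence, for sizes in $[1,K]$, the worst-case value of $\Gamma$ is of order $\log K/\log\log K$ as $K\to\infty$.
\end{theorem}

\begin{proof}
Put $x_i=k^i$ for $0\le i\le k$.

\smallskip\noindent\emph{Lower bound.} Let $\lambda=1$, and let $G$ be carried by $x_0,\dots,x_k$, with $G(x_i)=p_i:=\epsilon^{k-i}$. For $i<k$, consider the one-cell system with the constant cutoff $x_i$. Its time $X$ between deliveries satisfies $\E X\le(1+x_i)/p_i\le2x_i/p_i$ and $\P(X\le x_i)\le x_ip_i$. Its AoI just after a delivery is at most $x_i$, so
\[
\P(\alpha\le2x_i)\ge\frac{\E(X\wedge x_i)}{\E X}\ge\tfrac12\,p_i(1-x_ip_i).
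\]
Suppose that some $\pi$ is within a factor $C<k/9$ of each of these $k$ systems, and let $B$ be its budget. Since $2Cx_i<x_{i+1}$ and $\P(\sigma<x_i)\le\epsilon p_i$, Lemma \ref{lem:lower} gives
\[
\tfrac12\,p_i(1-x_ip_i)\le\P(\alpha_\pi\le2Cx_i)\le2Cx_i\,p_i\big(\P(B\ge x_i)+\epsilon\big).
\]
Thus $x_i\P(B\ge x_i)\ge9/(4k)-o(1)$ as $\epsilon\to0$, uniformly in $\pi$. With $x_{-1}=0$ we have $x_i-x_{i-1}\ge x_i/2$, and so
\[
1\ge\E(\sigma\wedge B)\ge(1-\epsilon)\sum_{i=0}^{k-1}(x_i-x_{i-1})\,\P(B\ge x_i)\ge\frac98-o(1).
\]
This is impossible for small $\epsilon$.

\smallskip\noindent\emph{Upper bound.} For $1\le i\le k$ let $\theta_i=\theta(x_i)$. Choose index $i$ with probability $1/(k(1+\lambda\theta_i))$ and put $B=\theta_i$; with the remaining probability put $B=0$. Then $\lambda\E B\le1$, so $B$ is a budget. Let $\alpha$ be the AoI of the corresponding one-cell system. Fix $x>0$ and put $y=4kx$. By Lemma \ref{lem:lower} it suffices to show that
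\[
\P(\alpha\le288y)\ge1-e^{-\psi(x)}.
\]
This follows from \eqref{eq:up} if $y\ge m$. It is trivial if $x<1$, since then $\psi(x)=0$.

Let $x\ge1$ and $y<m$. Take the least $i\ge1$ with $x_i\ge x$, or $i=k$ if there is none. Since $c(x_k)=\lambda$, in both cases $x_i\le kx$ and $c:=c(x_i)\ge c(x)$. Also $c\theta_i\le\psi(x_i)/2<1$, because $x_i<m$. The inequality defining $c$, together with $e^{c\theta_i}\ge1+c\theta_i$, gives $c(1+\lambda\theta_i\Gb(\theta_i))\le\lambda G(\theta_i)$. Hence $c(1+\lambda\theta_i)\le2\lambda G(\theta_i)$, and
\[
\lambda y\,\P(\sigma\le B\wedge y)\ge\frac{y\,\lambda G(\theta_i)}{k(1+\lambda\theta_i)}\ge\frac{yc}{2k}\ge\psi(x).
\]
As $x<m$, we have $1-e^{-\psi(x)}\le\min\{1/2,\psi(x)\}$. So \eqref{eq:low} at $y$ completes the proof.
\end{proof}

\section{Some final words}\label{sec:final}

For Poisson arrivals and sizes that are not known in advance, the stochastic optimality of $\PP_1$ among all causal systems has no counterpart beyond the exponential distribution. For any other size distribution, every system can be improved at some threshold, so an exact design problem must specify its criterion. A constant-factor compromise exists for quantiles above the median. For all quantiles together, the worst-case loss grows without bound as the range of sizes widens.

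Some questions remain. For a fixed finite number of cells we have not treated the distributions with $G(a)=0$ whose support has a gap or stays away from $0$. Our proof for these uses a large stock of ripe messages. We expect the conclusion of Theorem \ref{thm:main} to hold for them too. The constants in Section \ref{sec:approx} have not been optimized. Finally, the arguments rely on the arrival process producing both long silences and prescribed runs of interarrival times. It would be of interest to know for which renewal arrival processes the characterization remains true.

\begin{thebibliography}{99}

\bibitem{AMUCY} N. Akar, M. Moltafet, S. Ulukus, M. Codreanu and R. D. Yates. Squeezing the most out of preemption for AoI minimization: single-source case. arXiv:2607.19216, 2026.

\bibitem{AYP} A. Arafa, R. D. Yates and H. V. Poor. Timely cloud computing: preemption and waiting. In \emph{Proc.\ Allerton Conference}, 528--535, 2019.

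\bibitem{BB} F. Baccelli and P. Br\'emaud. \emph{Elements of Queueing Theory}, 2nd ed. Springer, 2003.

\bibitem{BSS} A. M. Bedewy, Y. Sun and N. B. Shroff. Minimizing the age of information through queues. \emph{IEEE Trans.\ Inform.\ Theory} 65(8), 2019. arXiv:1709.04956.

\bibitem{Cao} D. Cao. A recursive characterization of age of information in G/G/1/C queues. arXiv:2612.28057, 2026.

\bibitem{IMTT} Y. Inoue, H. Masuyama, T. Takine and T. Tanaka. A general formula for the stationary distribution of the age of information and its application to single-server queues. \emph{IEEE Trans.\ Inform.\ Theory} 65(12), 2019.

\bibitem{Kam} C. Kam, S. Kompella, G. D. Nguyen, J. E. Wieselthier and A. Ephremides. On the age of information with packet deadlines. \emph{IEEE Trans.\ Inform.\ Theory} 64(9), 2018.

\bibitem{KKZ} G. Kesidis, T. Konstantopoulos and M. A. Zazanis. Age of information without service preemption. arXiv:2104.08050, 2021.

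\bibitem{dynamic} G. Kesidis, T. Konstantopoulos and M. A. Zazanis. Age of information distribution under dynamic service preemption. arXiv:2104.11393, 2021.

\bibitem{LIU} A. Li, Y. \.Ince and E. Uysal. Optimal preemption: guaranteeing information freshness in mean age and beyond. arXiv:2611.26378, 2026.

\bibitem{LSZ} M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. \emph{Inform.\ Process.\ Lett.} 47(4):173--180, 1993.

\end{thebibliography}

\end{document}
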